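# On the breakdown point of spatial Theil–Sen quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Konen and Paindaveine showed that spatial quantiles resist more outliers than their breakdown point suggests when the outliers escape in different directions. We ask whether such a gain can hold against an unrestricted adversary. It does for the Theil–Sen estimator in regression with $p\ge2$ coefficients, the spatial median of the exact fits to all $p$-point subsets. For samples in general position, with non-unique fits resolved by least norm, we obtain the exact finite-sample breakdown point of this estimator and of the associated spatial quantiles. For i.i.d. designs in general position, the customary asymptotic value $1-2^{-1/p}\approx(\log 2)/p$ is always strictly too small. For Gaussian designs, either centred or with an intercept, the large-sample breakdown point is $\{\log r-\log\log(er)+O(1)\}/(2p)$, where $r$ is the effective rank of the inverse second-moment matrix. For standardized designs, this is equivalent to $(\log p)/(2p)$ as $p\to\infty$. To first order, no design does better and, at centred Gaussian designs, neither does the median based on any other norm.

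*Keywords:* Breakdown point, Effective rank, Elemental fits, Spatial quantiles, Theil–Sen estimator

## 1. Introduction

Spatial quantiles [1] extend univariate quantiles through their $L_1$ characterization. Given $b_1,\dots,b_N\in\mathbb R^p$, an order $\alpha\in[0,1)$ and a direction $u$ in the unit sphere $\mathcal S^{p-1}$, the spatial quantile is the barycentre of the set of minimizers of
$$\mu\mapsto\sum_{i=1}^N\|b_i-\mu\|-N\alpha u'\mu. \tag{1.1}$$
The breakdown point (BDP) of the spatial median, obtained for $\alpha=0$, was found in [11]. Konen and Paindaveine [8] proved that the BDP for general $\alpha$ is $\lceil N(1-\alpha)/2\rceil/N$. Related results exist for M-quantiles in Hilbert spaces [9], for gauges [2] and for Hadamard spaces [17].

Theorem 4.1 in [8] also describes the effect of the directions of the outliers. We will use the following special case. Keep $N'\ge1$ of the points fixed, and send each of the others to infinity with $b_i/\|b_i\|\to v_i$. Then the quantile diverges if
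$$\Big\|N\alpha u+\sum_i v_i\Big\|>N'. \tag{1.2}$$
It also diverges if equality holds and the fixed points are not collinear, and it stays bounded if the left-hand side is smaller than $N'$.

When the $v_i$ cancel, the proportion of outliers needed for breakdown thus doubles, to $1-\alpha$. In [8], such larger values are interpreted as "practical" BDPs in high dimensions. They do not describe the worst case, since an adversary can take $v_i=u$ for all $i$. This raises the following question: *is there a standard use of spatial quantiles in which even an unrestricted adversary cannot align the outliers, and what is the BDP then?*

We answer it with the Theil–Sen estimator. In simple regression, this is the median of the pairwise slopes [16, 18]. Extensions to multiple regression based on the spatial median were proposed in [3] and [19]. We consider the form that underlies the implementation [15]: with $p$ coefficients, fit each subset of $p$ observations exactly, then take the spatial median of these *elemental fits*.

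The robustness of this estimator has been assessed by counting. If a fraction $\varepsilon$ of the data is corrupted, then a fraction of about $(1-\varepsilon)^p$ of the fits remains clean. Equating this to $1/2$ gives the customary value
$$1-2^{-1/p}\approx\frac{\log2}{p}; \tag{1.3}$$
see [3, 15], and [14] for the coordinatewise median. Counting only provides a lower bound, however. To our knowledge, the actual BDP has not been determined.

Our starting point is that a corrupted fit still passes through the clean observations in its subset. If the subset contains $k$ outliers, the fit can therefore escape only along a $k$-dimensional subspace dictated by the clean design points. These subspaces vary from one subset to another, which forces the $v_i$ in (1.2) apart.

In Section 2, we derive the exact finite-sample BDP at samples in general position, together with an upper bound that does not depend on the design. In Section 3, we show that (1.3) is never sharp for i.i.d. designs in general position when $p\ge2$, and we compute the limit under added contamination for spherical designs. In Section 4, we show that at Gaussian designs the gain over (1.3) can be as large as a factor of order $\log p$, and we compare the spatial median with medians based on other norms. Section 5 concludes. Proofs are given in three appendices.

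## 2. The finite-sample BDP

Throughout, $n>p\ge2$ and the observations are $z_i=(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i=1,\dots,n$. In the *model with intercept*, the first coordinate of every design point, contaminating or not, equals one, and the intercept is one of the $p$ coefficients. Results apply with or without intercept unless stated otherwise.

The letter $S$ always denotes a subset of $\{1,\dots,n\}$ of size $p$. Its elemental fit $b_S$ solves
$$x_i'b=y_i,\qquad i\in S. \tag{2.1}$$
Contamination may make this system singular, so a convention is needed. We call a rule *admissible* if it either discards each singular subset or assigns to it a solution of (2.1). Our default is the *least-norm rule*, which takes the solution of least norm and discards $S$ only when there is no solution.

The *Theil–Sen quantile* $T_{\alpha,u}$ is the spatial quantile of the retained fits (zero if there are none). The Theil–Sen estimator is $T_0:=T_{0,u}$. As in [4, 8], $\mathrm{BDP}_n(T)$ is the smallest $\ell/n$ such that $T$ is unbounded over the samples that differ from $z_1,\dots,z_n$ in at most $\ell$ observations. Both covariates and responses may be altered.

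The original sample is *in general position* if any $p$ of the $x_i$ are linearly independent and no $p+1$ observations have a common exact fit. For $J\subset\{1,\dots,n\}$, let $V_J=\{x_j:j\in J\}^\perp$, with $V_\emptyset=\mathbb R^p$, and let $\Pi_J$ be the orthogonal projection onto $V_J$. Put
$$N=\binom np,\qquad N_\ell=\binom{n-\ell}p,\qquad h_I(\theta)=\sum_{S\not\subset I}\|\Pi_{S\cap I}\theta\|,$$
$$H_\ell=\max_{|I|=n-\ell}\ \max_{\theta\in\mathcal S^{p-1}}\big\{h_I(\theta)+N\alpha u'\theta\big\}.$$
Here $I$ indexes the observations left untouched. The quantity $h_I(\theta)$ measures the largest pull that the corrupted fits can exert in direction $\theta$.

**Theorem 2.1.** *Fix $\alpha\in[0,1)$, $u\in\mathcal S^{p-1}$ and a sample in general position. Let*
$$\ell^*=\min\{\ell\ge1:H_\ell\ge N_\ell\}.$$

*(i) Under any admissible rule, if at most $\ell<\ell^*$ observations are replaced, then*
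$$\|T_{\alpha,u}\|\le M\sqrt{\frac N{N_\ell-H_\ell}},$$
*where $M$ is the largest norm of an elemental fit of the original sample.*

*(ii) Under the least-norm rule, $\mathrm{BDP}_n(T_{\alpha,u})=\ell^*/n$.*

The proof shows that placing all outliers at one well-chosen point makes every corrupted fit exert its largest pull simultaneously. Unlike the BDP of ordinary spatial quantiles, $\ell^*/n$ depends on the sample, though only through the design. In this respect it resembles the BDP of $L_1$ regression under response contamination [6].

Bounding each $\|\Pi_{S\cap I}\theta\|$ by one shows that breakdown requires $N_\ell/N\le(1+\alpha)/2$. This is the counting bound, with limit
$$\varepsilon_{\rm count}=1-\Big(\frac{1+\alpha}2\Big)^{1/p}.$$

The next result limits how much can be gained over it. For $U$ uniform on $\mathcal S^{k-1}$, let
$$\gamma_k=\mathrm E|U_1|=\frac{\Gamma(k/2)}{\sqrt\pi\,\Gamma((k+1)/2)}\ \ge\ \sqrt{\frac2{\pi k}}.$$

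**Theorem 2.2.** *Fix $\alpha\in[0,1)$, $u\in\mathcal S^{p-1}$, a sample in general position and an admissible rule. If $N_\ell/N<\gamma_p/(1+\gamma_p)$, then $\mathrm{BDP}_n(T_{\alpha,u})\le\ell/n$. In particular,*
$$\mathrm{BDP}_n(T_{\alpha,u})\le\frac1p\log\Big(1+\sqrt{\frac{\pi p}2}\Big)+\frac1n.$$

## 3. Random designs

From now on, the $x_i$ are i.i.d. and the sample is assumed to be almost surely in general position for every $n$. This holds, for instance, in a linear model with independent continuous errors whose design distribution gives no mass to proper linear subspaces. Limits in $n$ are taken with $p$ fixed.

**Theorem 3.1.** *Fix $\alpha\in[0,1)$, $u\in\mathcal S^{p-1}$ and an admissible rule. Then, almost surely,*
$$\liminf_{n\to\infty}\mathrm{BDP}_n(T_{\alpha,u})>\varepsilon_{\rm count}.$$

Under replacement, the adversary also chooses which design points to remove, and this makes an explicit limit hard to obtain. The difficulty disappears for the *addition* BDP [4], the smallest $\ell/(n+\ell)$ such that adding $\ell$ observations can make the estimator unbounded.

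**Theorem 3.2.** *Fix $\alpha\in[0,1)$ and $u\in\mathcal S^{p-1}$. Assume that there is no intercept and that $x_1$ is spherically symmetric about the origin. Under the least-norm rule, the addition BDP of $T_{\alpha,u}$ converges almost surely to the unique root $\varepsilon\in(0,1)$ of*
$$(1-\varepsilon)^p=\alpha+\sum_{k=1}^p\binom pk\varepsilon^k(1-\varepsilon)^{p-k}\frac{\gamma_p}{\gamma_k}. \tag{3.1}$$

The counting bound amounts to replacing $\gamma_p/\gamma_k$ by one in (3.1). For $\alpha=0$, the two values compare as follows.

| $p$ | 2 | 5 | 10 | 20 | 50 | 100 |
|---|---|---|---|---|---|---|
| $1-2^{-1/p}$ | 29.3% | 12.9% | 6.7% | 3.4% | 1.4% | 0.7% |
| Root of (3.1) | 35.4% | 20.3% | 12.6% | 7.5% | 3.7% | 2.1% |

## 4. High dimensions

We return to the replacement BDP and consider the following designs.

**Assumption (G).** Either there is no intercept and $x_1$ is a centred non-degenerate Gaussian vector, or there is an intercept and the last $p-1$ coordinates of $x_1$ form a non-degenerate Gaussian vector with arbitrary mean.

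With $\Sigma=\mathrm E[x_1x_1']$, define
$$r=\frac{\operatorname{tr}\Sigma^{-1}}{\|\Sigma^{-1}\|_{\rm op}}\in[1,p],\qquad \delta(r)=\sqrt{\frac{\log(er)}r}\le1.$$
The result is most simply stated in terms of $(1-\varepsilon)^p$, the proportion of fits that are still clean when breakdown occurs.

**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. Let (G) hold, and fix $\alpha\in[0,1)$ and $u\in\mathcal S^{p-1}$. Under the least-norm rule, almost surely, every limit point $\varepsilon$ of $\mathrm{BDP}_n(T_{\alpha,u})$ satisfies*
$$\max\{\alpha,\,c\,\delta(r)\}\le(1-\varepsilon)^p\le\alpha+C\delta(r).$$
*Under any admissible rule, the same holds with $c/\sqrt r$ in place of $c\,\delta(r)$.*

For large $r$, the adversary must therefore corrupt a proportion close to $1-\alpha$ of the fits, twice the proportion suggested by counting. This is the value obtained in [8] for symmetric contamination, but here it holds in the worst case. In particular, the median survives the corruption of almost all the fits.

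**Corollary 4.1.** *Under (G) and the least-norm rule, almost surely, every limit point of $\mathrm{BDP}_n(T_0)$ equals*
$$\frac{\log r-\log\log(er)+O(1)}{2p},$$
*where $O(1)$ is bounded by an absolute constant.*

Standard normal covariates give $r=p$, with or without intercept. The large-sample BDP is then equivalent to $(\log p)/(2p)$ as $p\to\infty$, so the bound in Theorem 2.2 is sharp to first order. In contrast, a single dominant near-collinearity keeps $r$ bounded and brings the BDP back to order $1/p$.

One may finally ask whether another median would do better. For a norm $\rho$ on $\mathbb R^p$, let $T_\rho$ be any minimizer of $\mu\mapsto\sum_S\rho(b_S-\mu)$, the sum being over the retained subsets.

**Theorem 4.2.** *Let (G) hold without intercept, and fix an admissible rule and a norm $\rho$. Almost surely, every limit point $\varepsilon$ of $\mathrm{BDP}_n(T_\rho)$ has the following properties.*

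*(i) $p\varepsilon\le\log(1+\sqrt{\pi p/2})$.*

*(ii) If $\rho(b)=\sqrt{b'\Sigma b}$, then $p\varepsilon\ge\frac12\log p-\frac12\log\log(ep)-C$, with $C$ an absolute constant.*

*(iii) If $\rho$ is the $\ell_1$-norm, then $\varepsilon=1-2^{-1/p}$.*

Thus the spatial median in standardized coordinates is first-order optimal among all norm-based medians. Part (iii) is the classical value for the coordinatewise median [14]. We include it to show that the gain comes from the choice of median and not from the elemental fits alone.

## 5. Summary and final comments

The sensitivity of spatial quantiles to the directions of outliers, identified in [8], affects worst-case robustness as soon as the quantiles are applied to elemental fits. For standardized Gaussian designs, it raises the BDP of the Theil–Sen estimator from about $(\log 2)/p$ to about $(\log p)/(2p)$. This still tends to zero, so the estimator remains less resistant than the high-breakdown regression methods of [14].

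Three questions are left open.

1. For replacement contamination we bound the limit points of the BDP, but we do not obtain an explicit limit such as (3.1).
2. We do not treat least squares fits on more than $p$ observations, which are also considered in [3]. They need not interpolate the clean points, so Theorem 2.1 does not apply.
3. If only responses may be contaminated, our lower bounds remain valid but may not be sharp.

## Appendix A: Proofs for Section 2

Multiplying an observation $(x,y)$ by a non-zero scalar does not change the solutions of (2.1). All contaminating design points constructed below have a non-zero first coordinate. After rescaling, they are therefore also allowed in the model with intercept.

**Lemma A.1.** *Let $\Pi$ be the orthogonal projection onto a subspace $V$, and let $b\in a+V$ with $\|a\|\le M$. Let $\theta\in\mathcal S^{p-1}$ and $R>M$, and let $\xi$ be a subgradient of $\|\cdot-b\|$ at $R\theta$. Then*
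$$\theta'\xi\ge-\|\Pi\theta\|-M^2/R^2.$$
*If $V=\{0\}$, then $\theta'\xi\ge1-M^2/R^2$.*

**Proof.** Put $\sigma=\|\theta-\Pi\theta\|$. If $\sigma\le M/R$, then $\|\Pi\theta\|\ge\|\Pi\theta\|^2\ge1-M^2/R^2$, and the first claim follows from $\|\xi\|\le1$. If $\sigma>M/R$, then
$$(\theta-\Pi\theta)'(R\theta-b)=R\sigma^2-(\theta-\Pi\theta)'a\ge\sigma(R\sigma-M)>0.$$
Hence $\xi=(R\theta-b)/\|R\theta-b\|$ and $\theta'\xi\ge(\Pi\theta)'\xi\ge-\|\Pi\theta\|$.

If $V=\{0\}$, then $\|b\|\le M$, so the angle between $\theta$ and $R\theta-b$ is at most $\arcsin(M/R)$. Its cosine is at least $1-M^2/R^2$. □

**Proof of Theorem 2.1.** (i) We project the first-order condition on the direction of the minimizer, a standard device for spatial medians (see, e.g., [12]).

Let $I$ index $n-\ell$ untouched observations. Every $S\subset I$ is retained. Every retained fit $b_S$ solves the original equations indexed by $S\cap I$, as does the original fit of $S$. Hence $b_S\in a+V_{S\cap I}$ for some $a$ with $\|a\|\le M$.

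Let $R\theta$, with $\theta\in\mathcal S^{p-1}$, be any minimizer of (1.1) for the retained fits. Since $H_\ell\ge0$, the claimed bound is at least $M$, so we may assume $R>M$. There are subgradients $\xi_S$ of $\|\cdot-b_S\|$ at $R\theta$ whose average over the retained subsets is $\alpha u$. By Lemma A.1,
$$N\alpha|u'\theta|\ \ge\ \sum_{S\text{ retained}}\theta'\xi_S\ \ge\ N_\ell-h_I(\theta)-NM^2/R^2.$$
As $h_I$ is even, $h_I(\theta)+N\alpha|u'\theta|\le H_\ell$. Therefore $NM^2/R^2\ge N_\ell-H_\ell>0$, which proves (i).

(ii) We first check that
$$H_{n-p}\ge\sqrt2>1=N_{n-p}. \tag{A.1}$$
If $|I|=p$, two different subsets of $I$ of size $p-1$ contribute terms $|\nu_1'\theta|$ and $|\nu_2'\theta|$ to $h_I(\theta)$, where $\nu_1,\nu_2$ are unit vectors. The maximum of their sum is $\max_\pm\|\nu_1\pm\nu_2\|\ge\sqrt2$. Choosing the sign of $\theta$ so that $u'\theta\ge0$ gives (A.1). In particular, $\ell^*\le n-p$.

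Let $\ell=\ell^*$, and let $(I,\theta)$ attain $H_\ell$. The convex function $\varphi(b)=h_I(b)+N\alpha u'b$ satisfies $\varphi\le H_\ell\|\cdot\|$, with equality at $\theta$. Every subgradient of $\varphi$ at $\theta$ is thus a subgradient of $H_\ell\|\cdot\|$ there, so $\partial\varphi(\theta)=\{H_\ell\theta\}$. Subdifferentials add [13, Theorem 23.8], so every summand of $h_I$ has a single subgradient at $\theta$. It follows that $\Pi_{S\cap I}\theta\ne0$ for all $S\not\subset I$, and that
$$N\alpha u+\sum_{S\not\subset I}\frac{\Pi_{S\cap I}\theta}{\|\Pi_{S\cap I}\theta\|}=H_\ell\,\theta. \tag{A.2}$$

Take vectors $\theta_t$ with non-zero first coordinate such that $\theta_t\to\theta$ as $t\to\infty$. Replace every observation outside $I$ by $(\theta_t,t)$. For $S\not\subset I$, put $J=S\cap I$ and let $a_J\in V_J^\perp$ be the least-norm solution of the equations indexed by $J$. For large $t$, system (2.1) is consistent and its least-norm solution is
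$$b_S=a_J+(t-\theta_t'a_J)\frac{\Pi_J\theta_t}{\|\Pi_J\theta_t\|^2}.$$
This fit goes to infinity with limiting direction $\Pi_J\theta/\|\Pi_J\theta\|$. By (A.2), the left-hand side of (1.2) equals $H_\ell$, while $N'=N_\ell$. If $H_\ell>N_\ell$, the quantile diverges.

If $H_\ell=N_\ell$, then $|I|\ge p+1$ by (A.1). Take $p+1$ observations in $I$, and let $b^{(i)}$ be the fit to these that omits the $i$th. By general position, the residual of the $j$th observation at $b^{(i)}$ is non-zero exactly when $j=i$. Residuals are affine in $b$, so the $p+1\ge3$ points $b^{(i)}$ are affinely independent. The fixed fits are therefore not collinear, and the equality case of (1.2) gives divergence. Together with (i), this proves (ii). □

For the upper bounds that hold under every rule, we use contaminated samples without singular subsets. Fix $I$ with $|I|=n-\ell$, and let $g_j$, $j\notin I$, be independent standard Gaussian vectors in $\mathbb R^p$. For $S\not\subset I$, let $\nu_S$ be a unit vector of $V_{S\cap I}$ orthogonal to all $g_j-g_{j'}$ with $j,j'\in S\setminus I$.

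Since $\dim V_{S\cap I}=|S\setminus I|$, the vector $\nu_S$ is almost surely unique up to sign. By rotation invariance, it is uniform on the unit sphere of $V_{S\cap I}$, again up to sign. The next lemma adapts criterion (1.2) to this construction and to general norms.

**Lemma A.2.** *Fix a realization for which each $\nu_S$ is unique up to sign. Let $a\in\mathbb R^p$, and let $\rho$ be a norm that is differentiable at each $\nu_S$. Suppose that some $\theta$ with non-zero first coordinate satisfies $\theta'\nu_S\neq0$ for all $S\not\subset I$, and*
$$\sum_{S\not\subset I}\operatorname{sign}(\theta'\nu_S)\,\theta'\nabla\rho(\nu_S)+Na'\theta>N_\ell\,\rho(\theta). \tag{A.3}$$
*Replace each $z_j$, $j\notin I$, by $(\theta+g_j/t,\,t)$. Then no subset is singular for large $t$, and any minimizers $\mu_t$ of $F_t(\mu)=\sum_S\rho(b_S-\mu)-Na'\mu$ satisfy $\|\mu_t\|\to\infty$ as $t\to\infty$.*

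**Proof.** Let $S\not\subset I$ and pick $j_0\in S\setminus I$. System (2.1) is equivalent to the clean equations, the equations $(g_j-g_{j_0})'b=0$ for $j\in S\setminus I$, and $(\theta+g_{j_0}/t)'b=t$. The first two groups define a line with direction $\nu_S$ that does not depend on $t$. For large $t$ the system therefore has a unique solution, and $b_S/t\to\nu_S/(\theta'\nu_S)$.

Suppose that $\mu_t$ is bounded along some sequence $t\to\infty$. For $S\not\subset I$, take
$$\xi_{S,t}\in\partial\rho(b_S-\mu_t-\theta)=\partial\rho\big((b_S-\mu_t-\theta)/t\big).$$
The subdifferential of a norm is bounded and has a closed graph, so $\xi_{S,t}\to\operatorname{sign}(\theta'\nu_S)\nabla\rho(\nu_S)$. The subgradient inequality for $S\not\subset I$ and the triangle inequality for $S\subset I$ give
$$F_t(\mu_t+\theta)-F_t(\mu_t)\le N_\ell\,\rho(\theta)-Na'\theta-\sum_{S\not\subset I}\theta'\xi_{S,t}.$$
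By (A.3), the right-hand side is eventually negative, a contradiction. □

**Proof of Theorem 2.2.** Define
$$h_I^\circ(\theta)=\sum_{S\not\subset I}\mathrm E|\theta'\nu_S|=\sum_{S\not\subset I}\gamma_{|S\setminus I|}\|\Pi_{S\cap I}\theta\|.$$
We claim that, under any admissible rule,
$$h_I^\circ(\theta)+N\alpha u'\theta>N_\ell\ \text{ for some }\theta\in\mathcal S^{p-1}\quad\Longrightarrow\quad\mathrm{BDP}_n(T_{\alpha,u})\le\ell/n. \tag{A.4}$$
By continuity, we may assume that the first coordinate of $\theta$ and all $\Pi_{S\cap I}\theta$, $S\not\subset I$, are non-zero. Then all $\theta'\nu_S$ are almost surely non-zero. For $\rho=\|\cdot\|$ and $a=\alpha u$, the left-hand side of (A.3) has expectation $h_I^\circ(\theta)+N\alpha u'\theta$. So (A.3) holds with positive probability, and Lemma A.2 proves (A.4).

The average of $h_I^\circ(\theta)+N\alpha u'\theta$ over $\theta\in\mathcal S^{p-1}$ is $\gamma_p(N-N_\ell)$. It exceeds $N_\ell$ when $N_\ell/N<\gamma_p/(1+\gamma_p)$, which proves the first statement. For the second, take $\ell=\lceil(n/p)\log(1+1/\gamma_p)\rceil\le n$ and use $N_\ell/N\le(1-\ell/n)^p<e^{-p\ell/n}$. □

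## Appendix B: Proofs for Section 3

Write $V^{(k)}=V_{\{1,\dots,p-k\}}$, with projection $\Pi^{(k)}$, and put $\pi_k(\varepsilon)=\binom pk\varepsilon^k(1-\varepsilon)^{p-k}$. Let $|I|=n-\ell$ with $\ell/n\to\varepsilon<1$. The proportion of subsets with $|S\setminus I|=k$ tends to $\pi_k(\varepsilon)$. Among these subsets, each $J\subset I$ of size $p-k$ occurs equally often as $S\cap I$.

A U-statistic with a bounded kernel converges almost surely to its mean [7]. Hence, for $I=\{1,\dots,n-\ell\}$ and any bounded measurable $f$,
$$\frac1N\sum_{S\not\subset I}f(V_{S\cap I})\to\sum_{k=1}^p\pi_k(\varepsilon)\,\mathrm Ef(V^{(k)})\quad\text{a.s.} \tag{B.1}$$
For fixed $s\ge1$, the maps $\theta\mapsto\|\Pi_J\theta\|^s$ are $s$-Lipschitz on the sphere. The same law of large numbers, applied on a countable dense set, therefore gives
$$\max_{\theta\in\mathcal S^{p-1}}\bigg|\binom n{p-k}^{-1}\sum_{|J|=p-k}\|\Pi_J\theta\|^s-\mathrm E\|\Pi^{(k)}\theta\|^s\bigg|\to0\quad\text{a.s.} \tag{B.2}$$
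Finally, by Theorem 2.2, every limit point $\varepsilon$ of the BDP under any admissible rule satisfies
$$(1-\varepsilon)^p\ge\gamma_p/(1+\gamma_p). \tag{B.3}$$

The next lemma controls the adversary's choice of $I$.

**Lemma B.1.** *Fix $s\ge1$ and put $\omega_{k,s}=\max_{\theta\in\mathcal S^{p-1}}\mathrm E\|\Pi^{(k)}\theta\|^s$. Almost surely, for every limit point $\varepsilon$ of $\ell^*/n$, the number $q=(1-\varepsilon)^p$ satisfies*
$$q\le\alpha+\sum_{k=1}^p\pi_k(\varepsilon)\min\big\{1,(\omega_{k,s}/q)^{1/s}\big\}.$$

**Proof.** Work along a subsequence on which $\ell^*/n\to\varepsilon$, and note that $\varepsilon<1$ by (B.3). For $|I|=n-\ell^*$, let $A_k(I,\theta)\le1$ be the average of $\|\Pi_J\theta\|$ over the sets $J\subset I$ of size $p-k$. Jensen's inequality gives
$$A_k(I,\theta)^s\le\binom{n-\ell^*}{p-k}^{-1}\sum_{|J|=p-k}\|\Pi_J\theta\|^s,$$
where the sum has been extended to all $J\subset\{1,\dots,n\}$ of that size. By (B.2),
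$$\limsup\,\max_{I,\theta}A_k(I,\theta)^s\le(1-\varepsilon)^{-(p-k)}\omega_{k,s}\le\omega_{k,s}/q.$$
Dividing $N_{\ell^*}\le H_{\ell^*}$ by $N$ and passing to the limit proves the lemma. □

**Proof of Theorem 3.1.** General position implies that $x_1'\theta\ne0$ almost surely for each unit vector $\theta$, so $\|\Pi^{(p-1)}\theta\|<1$ almost surely. By Dini's theorem, $\omega_{p-1,s}\to0$ as $s\to\infty$. Fix $s$ with $\omega_{p-1,s}<\gamma_p/(1+\gamma_p)$.

Apply Lemma B.1 to $\varepsilon=\liminf\ell^*/n$. We have $\varepsilon>0$, since otherwise the lemma would give $1\le\alpha$. By (B.3), $\varepsilon<1$ and $\omega_{p-1,s}<q$. The term $k=p-1$ of the sum is therefore strictly smaller than $\pi_{p-1}(\varepsilon)$, and $q<\alpha+(1-q)$. This means that $\varepsilon>\varepsilon_{\rm count}$. The result follows from Theorem 2.1(i). □

**Proof of Theorem 3.2.** For a given $I$, the proof of Theorem 2.1 uses general position only for the observations in $I$. We can thus apply it with sample size $n+\ell$ and $I=\{1,\dots,n\}$. (In part (i), take for $a$ any original fit whose subset contains $S\cap I$.) It shows that $\ell$ added observations can cause breakdown if and only if
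$$\max_{\theta\in\mathcal S^{p-1}}\bigg\{\binom{n+\ell}p\alpha|u'\theta|+\sum_{k=1}^p\binom\ell k\sum_{|J|=p-k}\|\Pi_J\theta\|\bigg\}\ge\binom np.$$
The left-hand side is non-decreasing in $\ell$.

By spherical symmetry, a uniform unit vector $\nu$ of $V^{(k)}$ is uniform on $\mathcal S^{p-1}$. Hence $\gamma_p=\mathrm E|\theta'\nu|=\gamma_k\mathrm E\|\Pi^{(k)}\theta\|$. If $\ell/n\to\tau$, then (B.2) shows that the left-hand side divided by $\binom np$ tends to
$$\alpha(1+\tau)^p+\sum_{k=1}^p\binom pk\tau^k\frac{\gamma_p}{\gamma_k}.$$
This function of $\tau$ increases strictly from $\alpha<1$ to infinity. The smallest $\ell$ causing breakdown, divided by $n$, therefore converges to the point where the function equals one. Substituting $\tau=\varepsilon/(1-\varepsilon)$ gives (3.1). □

## Appendix C: Proofs for Section 4

Here $C$ denotes an absolute constant that may change from line to line, and $\|\cdot\|_{L^s}$ is the $L^s$-norm of a random variable. We use two classical facts.

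First, a 1-Lipschitz function $f$ of a standard Gaussian vector has variance at most one, and satisfies $\|f-\mathrm Ef\|_{L^s}\le C\sqrt s$ for $s\ge1$; see [10].

Second, let $Z$ be a standard Gaussian $p\times k$ matrix with $k\le p$, let $g$ be standard Gaussian in $\mathbb R^p$, and let $B$ be a $p\times p$ matrix with $\|B\|_{\rm op}=1$. The Chevet–Gordon inequalities ([5]; see also [10, Section 3.3]) state that the extreme singular values of $BZ$ satisfy
$$\mathrm E\|Bg\|-\sqrt k\le\mathrm E\sigma_{\min}(BZ)\le\mathrm E\sigma_{\max}(BZ)\le\mathrm E\|Bg\|+\sqrt k. \tag{C.1}$$
If $\operatorname{tr}BB'=r$, the variance bound gives $\sqrt r-1\le\mathrm E\|Bg\|\le\sqrt r$.

**Lemma C.1.** *There are absolute constants $C,c_0,p_0>0$ such that, under (G), the following hold for $1\le k\le p$.*

*(i) For all $s\ge1$, $\omega_{k,s}^{1/s}\le C\sqrt{(k+s)/r}$.*

*(ii) If $p\ge p_0$ and $\theta_*$ is a unit eigenvector of $\Sigma$ for its smallest eigenvalue, then $\mathrm E\|\Pi^{(k)}\theta_*\|\ge c_0\sqrt{\min(k,r)/r}$.*

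**Proof.** We first represent $V^{(k)}$ for $k\le p/2$. Put $m=p-k\ge p/2$. Write $x_i=A\eta_i$ with $AA'=\Sigma$, where $\eta_i$ is standard Gaussian, except that its first coordinate equals one if there is an intercept. The matrix $B=(A')^{-1}/\|A^{-1}\|_{\rm op}$ satisfies $BB'=\Sigma^{-1}/\|\Sigma^{-1}\|_{\rm op}$. Hence
$$\|B\|_{\rm op}=1,\qquad\operatorname{tr}BB'=r,\qquad\|B'\theta_*\|=1.$$
Moreover, $V^{(k)}=B\ker X$, where $X$ has rows $\eta_1',\dots,\eta_m'$.

Without intercept, $\ker X$ is a uniformly distributed $k$-dimensional subspace. In this case we put $\lambda=1$.

With intercept, $X=[1_m,W]$ with $W$ standard Gaussian. Let $\zeta$ be an independent standard Gaussian vector in $\mathbb R^m$, and put $\lambda=\|\zeta\|/\sqrt m$. Multiplying $X$ on the left by an independent uniform orthogonal matrix leaves its kernel unchanged. So $\ker X$ has the law of
$$\ker[\zeta/\lambda,W]=D\ker[\zeta,W],\qquad D=\operatorname{diag}(\lambda,1,\dots,1),$$
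where $\ker[\zeta,W]$ is uniformly distributed.

A uniform $k$-dimensional subspace can be realized as the range of a standard Gaussian $p\times k$ matrix $Z$. In both cases, $V^{(k)}$ thus has the law of the range of $G=BDZ$. The matrix $Z$ may depend on $\lambda$, and no independence is used below. With $e_1$ the first coordinate vector,
$$\|G-BZ\|_{\rm op}\le\Delta:=|\lambda-1|\,\|Z'e_1\|.$$
The projection $\Pi$ onto the range of $G$ satisfies
$$\sigma_{\min}(G)\|\Pi\theta\|\le\|G'\theta\|\le\sigma_{\max}(G)\|\Pi\theta\|. \tag{C.2}$$

(i) The claim is trivial if $k+s>r/2$. Otherwise, $k\le p/2$ and $s\le m$. For a unit vector $\theta$, (C.2) and $\|\Pi\theta\|\le1$ yield
$$\sqrt r\,\|\Pi\theta\|\le\|G'\theta\|+\big(\sqrt r-\sigma_{\min}(G)\big)_+\le\|Z'B'\theta\|+\big(\sqrt r-\sigma_{\min}(BZ)\big)_++2\Delta.$$
The variables $\|Z'B'\theta\|$, $\|Z'e_1\|$ and $\sigma_{\min}(BZ)$ are 1-Lipschitz functions of $Z$, and the first two have mean at most $\sqrt k$. By concentration and (C.1), the first two terms on the right have $L^s$-norm at most $C\sqrt{k+s}$. Concentration also gives $\|\lambda-1\|_{L^{2s}}\le C\sqrt{s/m}\le C$. By the Cauchy–Schwarz inequality, $\|\Delta\|_{L^s}\le C\sqrt{k+s}$, and (i) follows.

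(ii) Take $p_0=2^{14}$, and first let $k\le\min(r,p/2)$. We use three estimates.

- Since $\|Z'B'\theta_*\|^2\sim\chi^2_k$, the Paley–Zygmund inequality gives $\mathrm P(\|Z'B'\theta_*\|\ge\sqrt k/2)\ge3/16$.
- Since $\mathrm E(\lambda-1)^2\le\mathrm E(\lambda^2-1)^2\le2/m$, we have $\mathrm E\Delta\le2\sqrt{k/p}$. Hence $\mathrm P(\Delta>\sqrt k/4)\le8/\sqrt p\le1/16$.
- By (C.1) and Markov's inequality, $\mathrm P(\sigma_{\max}(BZ)>32\sqrt r)\le1/16$.

With probability at least $1/16$, we thus have both $\|G'\theta_*\|\ge\sqrt k/4$ and $\sigma_{\max}(G)\le33\sqrt r$. By (C.2), this proves (ii) for these values of $k$. The remaining values follow after halving the constant, because $\|\Pi^{(k)}\theta_*\|$ is non-decreasing in $k$ and $\lfloor\min(r,p/2)\rfloor\ge r/4$. □

**Proof of Theorem 4.1.** Put $s=\log(er)$, so that $1\le s\le r\le p$. For a given $\varepsilon$, write $q=(1-\varepsilon)^p$ and $L=\log(1/q)$, and let $K$ be binomial with parameters $p$ and $\varepsilon$. Then
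$$\tfrac12\min(L,p)\le\mathrm EK=p(1-e^{-L/p})\le L. \tag{C.3}$$

*The upper bound.* By Theorem 2.1(i), it suffices to treat limit points $\varepsilon$ of $\ell^*/n$. If $q<1/r$, then $q\le\delta(r)$. Otherwise $\mathrm EK\le L\le s$ and $q^{-1/s}\le e$. Lemma B.1, Lemma C.1(i) and Jensen's inequality then give
$$q\le\alpha+eC\,\mathrm E\sqrt{(K+s)/r}\le\alpha+eC\sqrt2\,\delta(r).$$

*The lower bound $\alpha$.* By (A.4) with $\theta=u$, breakdown occurs under any admissible rule once $N_\ell<N\alpha$. Every limit point therefore satisfies $q\ge\alpha$.

For $p<p_0$, the remaining lower bounds follow from (B.3). So let $p\ge p_0$, and choose the sign of $\theta_*$ so that $u'\theta_*\ge0$. In each case below, we choose a value of $q$, hence of $\varepsilon$. We then show that $\ell=\lceil\varepsilon n\rceil$ outliers eventually cause breakdown, using $I=\{1,\dots,n-\ell\}$.

*The least-norm rule.* Take $q=c\,\delta(r)$ with $c\le1/2$. Since $s\le2\sqrt r$,
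$$L\ge\log2+\tfrac12\log(\sqrt r/2)\ge s/4.$$
By (C.3), $\mathrm EK\ge s/8\ge1/8$. As $\mathrm EK^2\le(\mathrm EK)^2+\mathrm EK$, the Paley–Zygmund inequality gives $\mathrm P(K\ge s/16)\ge1/36$. By (B.1) and Lemma C.1(ii), almost surely,
$$\lim_{n\to\infty}\frac{h_I(\theta_*)}N\ge c_0\,\mathrm E\sqrt{\frac{\min(K,r)}r}\ge\frac{c_0}{144}\,\delta(r).$$
If also $c<c_0/144$, this exceeds $q=\lim N_\ell/N$. Hence $\ell^*\le\ell$ for large $n$.

*An arbitrary admissible rule.* Take $q=c/\sqrt r$ with $c\le1/2$, so that $L\le r\log(e/c)$. We have $\mathrm P(K\ge1)=1-q\ge1/2$ and, by Markov's inequality, $\mathrm P(K>4L)\le1/4$. By (B.1), Lemma C.1(ii) and the lower bound on $\gamma_k$, almost surely,
$$\lim_{n\to\infty}\frac{h_I^\circ(\theta_*)}N\ge c_0\sqrt{\frac2\pi}\ \mathrm E\bigg[\frac{\mathbb I[K\ge1]}{\sqrt{\max(K,r)}}\bigg]\ge\frac{c_0\sqrt{2/\pi}}{8\sqrt{r\log(e/c)}}.$$
This exceeds $q$ when the absolute constant $c$ is small enough, and (A.4) concludes the proof. □

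**Proof of Corollary 4.1.** Let $\varepsilon$ be a limit point and $L=-p\log(1-\varepsilon)$. Theorem 4.1 gives $|L-\log(1/\delta(r))|\le C$. In particular, $L\le C+\frac12\log p$, so $L^2/p$ is bounded by an absolute constant. The result follows from $L-L^2/(2p)\le p\varepsilon\le L$. □

**Proof of Theorem 4.2.** The change of variables $x\mapsto\Sigma^{-1/2}x$, $b\mapsto\Sigma^{1/2}b$ standardizes the design. It maps admissible rules to admissible rules and turns $\rho$ into the norm $\rho(\Sigma^{-1/2}\,\cdot)$. In (i) and (ii), we may therefore assume that $\Sigma$ is the identity.

(i) Fix $\varepsilon\in(0,1)$ with $q=(1-\varepsilon)^p<\gamma_p/(1+\gamma_p)$. Let $\ell=\lceil\varepsilon n\rceil$ and $I=\{1,\dots,n-\ell\}$. Construct the $\nu_S$ as in Appendix A, with the $g_j$ independent of the design. Unconditionally, each $\nu_S$ is uniform on $\mathcal S^{p-1}$ up to sign. A norm is differentiable almost everywhere, so $\rho$ is almost surely differentiable at all the $\nu_S$.

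Let $\theta$ be uniform on $\mathcal S^{p-1}$ and independent of everything else. Write $\bar\rho(V)$ for the mean of $\rho$ over the unit sphere of a subspace $V$. For a unit vector $\nu$, we have $\mathrm E[\operatorname{sign}(\theta'\nu)\theta]=\gamma_p\nu$. Also, $\nu'\nabla\rho(\nu)=\rho(\nu)$ at points of differentiability. Given the design, the difference between the two sides of (A.3), with $a=0$, thus has expectation
$$\gamma_p\sum_{S\not\subset I}\bar\rho(V_{S\cap I})-N_\ell\,\bar\rho(\mathbb R^p).$$
Since $\mathrm E\bar\rho(V^{(k)})=\bar\rho(\mathbb R^p)$, (B.1) shows that this quantity divided by $N$ converges almost surely to
$$\bar\rho(\mathbb R^p)\{\gamma_p(1-q)-q\}>0.$$
For large $n$, some realization of $\theta$ and of the $g_j$ therefore satisfies the assumptions of Lemma A.2, and $\mathrm{BDP}_n(T_\rho)\le\ell/n$. Now let $q$ increase to $\gamma_p/(1+\gamma_p)$ along a sequence. Since $p\varepsilon\le\log(1/q)$ and $1/\gamma_p\le\sqrt{\pi p/2}$, this proves (i).

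(ii) After standardization, $\rho$ is the Euclidean norm and $r=p$. The proof of Theorem 2.1(i) bounds every minimizer, so $\mathrm{BDP}_n(T_\rho)\ge\ell^*/n$. The claim follows from Theorem 2.1(ii) and Corollary 4.1.

(iii) Each coordinate of $T_\rho$ is a univariate median, so $T_\rho$ remains bounded while $N_\ell>N/2$. Conversely, construct the $\nu_S$ as in Appendix A, in the original coordinates. Almost surely, none of the spaces $V_{S\cap I}$, $S\not\subset I$, lies in a coordinate hyperplane, so all coordinates of all $\nu_S$ are non-zero. With $\theta=e_1$ and $a=0$, condition (A.3) reads $N-N_\ell>N_\ell$. Breakdown thus occurs once $N_\ell<N/2$, and the BDP converges to $1-2^{-1/p}$. □
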